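\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\def\Pr{{\rm I\!P}}
\def\Ex{{\rm I\!E}}
\def\CC{{\cal C}}
\def\II{{\cal I}}
\def\JJ{{\cal J}}
\def\KK{{\cal K}}
\def\eps{\varepsilon}
\def\nin{\noindent}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}

\begin{document}

\title{Convex and non-convex confidence bands\\ for a log-concave density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence band for a log-concave density can be obtained by optimizing $f(x)$ over the log-concave functions $f$ that give plausible probabilities to a collection of intervals. This problem is not convex, and the level $1-\alpha$ is guaranteed only at its global optimum. We ask whether the non-convexity is real and whether it is needed. It is real: for samples from the normal, uniform, exponential and many other distributions, the programs of Walther, Ali, Shen and Boyd contain, with probability at least $1-\alpha-o(1)$, regions from which no descent path reaches the optimum. For general collections of intervals even feasibility is strongly NP-hard. But it is not needed: linearizing once, at a histogram, gives a convex program whose band is never wider than the globally optimal one and whose coverage has a distribution-free finite sample lower bound. If each interval spans between $K$ and $n/2$ observations, this bound is within $O(K^{-1/10})$ of the original level, whatever the intervals and the critical values.
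\end{abstract}

\section{Introduction}

Without assumptions there is no informative confidence band for a density, see Donoho~(1988). A shape constraint changes this and suggests a simple recipe: take a confidence set for the distribution, discard the members that have the wrong shape, and report the envelope of the remaining densities. Hengartner and Stark~(1995) carried this out for monotone and $k$-modal densities by linear programming, and D\"umbgen~(1998, 2003) obtained optimal bands from multiscale confidence sets.

Walther, Ali, Shen and Boyd~(2022), referred to below as WASB, applied the recipe to densities $f=e^\phi$ with $\phi$ concave. Here a difficulty arises. Bounds on interval probabilities are linear in $f$, while the shape constraint is linear in $\phi$. WASB arrive at a difference of convex program and search for a critical point with a version of the convex-concave procedure of Yuille and Rangarajan~(2003) and Lipp and Boyd~(2016). Different starting points gave them the same solution, which they take as a sign that the optimum found is global. This point matters for inference, because a feasible point that is not globally optimal yields a band that is narrower than the one covered by their guarantee.

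Several authors have found ways around the non-convexity of the log-concave class in other problems. D\"umbgen, Kolesnyk and Wilke~(2017) construct bands under the weaker constraint of bi-log-concavity. Acharya, Daskalakis and Kamath~(2015) use a linear program in the log-probabilities to test log-concavity of a discrete distribution, a task for which approximation up to a constant factor suffices. Matsuda and Wong~(2026) show that the quantile functions of log-concave distributions form a convex set. Bounds of Kolmogorov-Smirnov type are linear in the quantile function, but the bounds on increments used by multiscale confidence sets are not.

It appears not to have been examined whether the non-convexity of the multiscale problem is more than a feature of the parametrization, nor whether it serves a statistical purpose. We answer both questions. Section~\ref{hard} shows that the programs of WASB can trap a descent method on typical samples from each of the five densities in their study, and that the problem is NP-hard for general intervals. Sections~\ref{convex} and~\ref{large} show that the feasible set nevertheless has an explicit convex subset which retains almost all of the coverage probability. So the global optimum is not needed, and convex programming gives a band that is at least as narrow.

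\section{The optimization problem behind the band}\label{hard}

Let $X_{(1)}<\ldots<X_{(n)}$ be the order statistics of a sample from a log-concave density $f=e^\phi$ with cdf $F$, and put $N:=n+1$. A {\em rank interval} is an interval $J=[X_{(r)},X_{(r')}]$ with non-random $r<r'$. Its {\em size} is $r'-r$, and $F(J)$ denotes its probability. A collection $\JJ$ of rank intervals and non-random bounds $c_J\le d_J$ define the confidence set
\begin{equation}\label{C}
\CC:=\{F:\ c_J\le F(J)\le d_J\ \mbox{ for all } J\in\JJ\}.
\end{equation}
We call a concave function $\psi$ {\em admissible} if $c_J\le\int_Je^\psi\le d_J$ for all $J\in\JJ$. As in the program of WASB, the total mass of $e^\psi$ is not constrained. The letters $c,C$ without subscripts denote positive constants that may change from line to line.

\subsection{Traps for descent methods}

WASB use the design points $x_i:=X_{(1+(i-1)\nu_0)}$, $i=1,\ldots,m:=n_0+1$, where
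$$
\nu_B:=2^{B+\lceil\log_2\log n\rceil},\qquad n_B:=\lfloor (n-1)/\nu_B\rfloor
$$
and $B$ runs over the integers $B\ge0$ with $\nu_B\le n/8$. Level $B$ consists of the intervals $[x_j,x_k]$ with $(j,k)\in\II_B:=\{(1+(i-1)2^B,1+i2^B):1\le i\le n_B\}$. Their bounds $c_B$ and $d_B$ are the $\alpha_B$- and $(1-\alpha_B)$-quantiles of Beta$(\nu_B,N-\nu_B)$, where
$$
\alpha_B:=\frac{\alpha}{2(B+2)n_Bt_n},\qquad t_n:=\sum_B\frac1{B+2}.
$$
The resulting set $\CC_n(\alpha)$ has level $1-\alpha$ by the union bound.

Their program has the variables $\ell_1,\ldots,\ell_m$ and $g_2,\ldots,g_{m-1}$. Write $T_i(x):=\ell_i+g_i(x-x_i)$, and let $\ell(\cdot)$ interpolate the points $(x_i,\ell_i)$ linearly. Let $L_i$, $U_i$ and $V_i$ be the integrals over $[x_i,x_{i+1}]$ of $e^{\ell}$, $e^{T_{\min(i+1,m-1)}}$ and $e^{T_{\max(i,2)}}$, respectively. A point is {\em feasible} if $\ell_{i\pm1}\le T_i(x_{i\pm1})$ for $2\le i\le m-1$ and
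\begin{equation}\label{feas}
\sum_{i=j}^{k-1}L_i\le d_B,\qquad \sum_{i=j}^{k-1}U_i\ge c_B,\qquad \sum_{i=j}^{k-1}V_i\ge c_B\qquad\mbox{for all $B$ and } (j,k)\in\II_B.
\end{equation}
The confidence limits $\hat\ell(x_t)$ and $\hat\mu(x_t)$ for $\phi(x_t)$ are the infimum and the supremum of $\ell_t$ over the feasible points.

We say that the minimization at $x_t$ has a {\em trap with excess $\gamma>0$} if, for some $\Lambda$, the set of feasible points with $\ell_t\le\Lambda$ is the union of two disjoint non-empty closed sets, and $\ell_t\ge\hat\ell(x_t)+\gamma$ throughout one of them. A path of feasible points along which $\ell_t$ does not increase cannot leave that set. In particular, every minimizer over that set is a local minimum which is not global.

\begin{Theorem}\label{trap}
Fix $\alpha\in(0,1)$ and a log-concave density $f=e^\phi$. Suppose that either
\begin{itemize}
\item[(a)] $\phi''(x_0)$ exists and is negative at some interior point $x_0$ of the support, and $\eps_n:=(\log n/n)^{2/5}$; or
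\item[(b)] the support has a finite left endpoint $x_0$, $\phi$ is Lipschitz in a right neighborhood of $x_0$, and $\eps_n$ is any sequence with $n^{-1/4}\le\eps_n\to0$.
\end{itemize}
Then there is $c=c(f)>0$ such that, with probability at least $1-\alpha-o(1)$, the minimization has a trap with excess $c\,\eps_n^2$ at no fewer than $c/\eps_n$ design points.
\end{Theorem}

{\bf Remarks: 1.} Case (a) covers the normal density, the $\chi^2_3$ density and the density proportional to $\exp(-x^4)$. Case (b) covers the uniform and exponential densities. Since $\eps_n$ may decrease arbitrarily slowly in (b), the largest excess then does not tend to zero in probability.

{\bf 2.} Consecutive iterates of the basic convex-concave procedure lie in a common convex subset of the feasible set, and the criterion does not increase. So this procedure never leaves a trap.

{\bf 3.} The mechanism is that $\int_Je^{\ell+g(x-x_t)}dx$ is convex in the slope $g$, and smallest when $x_t$ is the centroid of the integrand. Starting from that slope, one can lower $\ell$ and keep the mass of $J$ by tilting in either direction. The two directions lead to different minima.

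\subsection{Hardness for general intervals}

For monotone densities, the existence of a density with given bounds on interval probabilities is decided by a linear program. Under log-concavity, the choice between two tilts can encode a combinatorial problem.

\begin{Theorem}\label{np}
Given $q$ intervals $J\subset[0,1]$ and bounds $c_J\le d_J$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(i)] some log-concave density satisfies $c_J\le\int_Jf\le d_J$ for all $J$;
\item[(ii)] no log-concave function satisfies $c_J-q^{-21}\le\int_Jf\le d_J+q^{-21}$ for all $J$.
\end{itemize}
This holds even if all endpoints and bounds are ratios of integers bounded by a fixed power of $q$.
\end{Theorem}

Unless P $=$ NP, there is thus no change of variables that turns the general problem into a tractable one, even at polynomial accuracy.

\section{Constructing a convex confidence set}\label{convex}

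We return to a general set (\ref{C}). The condition $\int_Je^\psi\le d_J$ is convex in $\psi$, so only the lower bounds are at issue. The usual remedy is a convex relaxation, which keeps the level and widens the band. We instead pass to a convex subset, and then show that it still contains the truth.

Let $n\ge15$. Divide $[X_{(1)},X_{(n)}]$ into {\em bins} at the ranks $p^3$ and $N-p^3$, $p=1,\ldots,\lfloor(N/2)^{1/3}\rfloor-1$. On the bin $[X_{(r)},X_{(r')}]$ define the histogram
$$
\hat f:=\frac{r'-r}{N\,(X_{(r')}-X_{(r)})}.
$$
Let $\KK$ be the set of concave functions $\psi$ on $[X_{(1)},X_{(n)}]$ that are linear on each $[X_{(i)},X_{(i+1)}]$ and satisfy
\begin{equation}\label{K}
\int_J\hat f\,\bigl(1+\psi-\log\hat f\bigr)\ \ge\ c_J\quad\mbox{ and }\quad\int_Je^\psi\ \le\ d_J\qquad\mbox{for all }J\in\JJ.
\end{equation}
In the coordinates $\psi(X_{(1)}),\ldots,\psi(X_{(n)})$, concavity and the first inequality are linear constraints, and the second inequality is smooth and convex. Hence the limits
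$$
\hat\ell_\KK(X_{(i)}):=\inf_{\psi\in\KK}\psi(X_{(i)}),\qquad \hat\mu_\KK(X_{(i)}):=\sup_{\psi\in\KK}\psi(X_{(i)})
$$
are values of convex programs. They extend to a band on the real line as in Section~2.4 of WASB. If $\KK$ is empty, so is the band.

The histogram depends on the data and its error depends on $f$. Nevertheless the error of the linearization has a distribution-free bound. Put $u_i:=F(X_{(i)})$, $D_i:=u_{i+1}-u_i$ and
$$
\omega(r,r'):=\log\frac{u_{r'}(1-u_r)}{u_r(1-u_{r'})},\qquad \zeta(r,r'):=\log\frac{N(u_{r'}-u_r)}{r'-r}.
$$
If the $i$th spacing $[X_{(i)},X_{(i+1)}]$ lies in the bin with ranks $r,r'$, set
$$
R_i:=|\zeta(r,r')|+\omega(r,r'),\qquad \theta_i:=\omega(i,i+1)+\tfrac12R_i^2e^{R_i}.
$$
We write $i\in J$ if the $i$th spacing is contained in $J$. The probability
$$
\pi:=\Pr\Bigl\{\sum_{i\in J}(1-\theta_i)D_i\ge c_J\ \mbox{ and }\ \sum_{i\in J}D_i\le d_J\ \mbox{ for all }J\in\JJ\Bigr\}
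$$
involves only uniform order statistics.

\begin{Proposition}\label{valid}
Every $\psi\in\KK$ is admissible. For every log-concave $f$,
$$
\Pr_f\bigl\{\hat\ell_\KK(X_{(i)})\le\phi(X_{(i)})\le\hat\mu_\KK(X_{(i)})\ \mbox{ for all }i=1,\ldots,n\bigr\}\ \ge\ \pi .
$$
\end{Proposition}

This gives a finite sample guarantee for each $n\ge15$. For example, choose weights with $\sum_J\alpha_J\le\alpha/2$, let $c_J$ be the $\alpha_J$-quantile of $\sum_{i\in J}(1-\theta_i)D_i$, and let $d_J$ be the $(1-\alpha_J)$-quantile of $\sum_{i\in J}D_i$. Then $\pi\ge1-\alpha$.

\section{Large sample coverage}\label{large}

In large samples the bounds need no adjustment. The next result makes no assumption about the number of intervals, their overlap, or the way in which the bounds were calibrated.

\begin{Theorem}\label{free}
There is an absolute constant $C$ such that, if all intervals in $\JJ$ have size between $K$ and $N/2$, then
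$$
0\ \le\ \Pr_F\{F\in\CC\}-\pi\ \le\ C\,K^{-1/10}.
$$
\end{Theorem}

The theorem applies with $K$ of order $\log n$ to $\CC_n(\alpha)$, and also to the overlapping systems of Rivera and Walther~(2013) and Li, Munk, Sieling and Walther~(2020).

The reason behind it is familiar from one-step estimation, see Bickel~(1975): a linearization squares the error of the pilot estimate. Near the $i$th smallest observation the relative error of $\hat f$ is of order $i^{-1/3}$, so the linearization shrinks the $i$th spacing by a fraction of order $i^{-2/3}$. These fractions are square summable. Hence, apart from the most extreme spacings, the shrunken spacings have nearly the same joint law as the original ones.

For $\CC_n(\alpha)$, the slack in the union bound eventually pays for the loss:

\begin{Corollary}\label{cor}
Construct $\KK$ from the intervals and the unchanged bounds of $\CC_n(\alpha)$. Then for every data set and every design point,
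$$
\hat\ell(x_t)\le\hat\ell_\KK(x_t)\quad\mbox{ and }\quad\hat\mu_\KK(x_t)\le\hat\mu(x_t).
$$
Moreover, there is $n(\alpha)$ such that for $n\ge n(\alpha)$ the convex band has coverage at least $1-\alpha$ for every log-concave $f$.
\end{Corollary}

So the convex band inherits every upper bound on the width of the globally optimal band, including the rate $\sqrt{\log\log n/n}$ that WASB obtain on log-linear pieces. The corollary also gives a guarantee for local search in (\ref{feas}). If the basic convex-concave procedure is started at the solution of the corresponding convex program, it can only widen the convex band. The level is then retained whether or not the procedure ends in a trap.

\section{Discussion}

Intersecting a multiscale confidence set with log-concavity gives a problem whose non-convexity is present both in the worst case and on typical samples. Yet the part of the feasible set outside $\KK$ contributes a vanishing amount to the confidence level, so it can be discarded.

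These results have limits. Theorem~\ref{trap} shows that traps exist. It does not show that the penalty algorithm of WASB, whose iterates may be infeasible, ends in one, or that its band undercovers. The reduction in Theorem~\ref{np} uses crossing intervals and freely chosen bounds, so it does not settle the complexity of the dyadic problem. Finally, our proof gives no useful value for $n(\alpha)$. At moderate sample sizes one should calibrate as described after Proposition~\ref{valid}, and we have not studied the resulting widths numerically.

\section{Proofs}

We will use the following two facts.

\begin{Fact}\label{beta}
Let $D\sim{\rm Beta}(\nu,N-\nu)$, so that $\Pr\{D\le p\}=\Pr\{{\rm Bin}(n,p)\ge\nu\}$.
\begin{itemize}
\item[(i)] $\Pr\{|ND/\nu-1|\ge x\}\le2\exp(-c\,\nu\min(x,x^2))$ for $x>0$.
\item[(ii)] $\log\Pr\{ND/\nu\le1-x\}\sim-\nu x^2/2$ if $\nu/n\to0$, $x\downarrow0$ and $\nu x^2\to\infty$.
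\item[(iii)] $\Pr\{D\le pe^\eps\}\le\Pr\{D\le p\}^{0.95}\exp(Cnp\eps^2)$ if $0<p\le1/4$ and $0\le\eps\le1/20$.
\end{itemize}
\end{Fact}
Parts (i) and (ii) are the Chernoff bound and the moderate deviation formula for the binomial distribution. For (iii), the likelihood ratio $Z$ of Bernoulli$(pe^\eps)$ to Bernoulli$(p)$ satisfies $\Ex Z=1$, $|Z-1|\le2\eps$ and $\Ex(Z-1)^2\le Cp\eps^2$. Hence $\Ex Z^{20}\le1+Cp\eps^2$, and H\"older's inequality gives the claim.

\begin{Fact}[WASB, Lemma 1 and its proof]\label{wasb}
If $\psi$ is admissible for $\CC_n(\alpha)$ and finite on $[x_1,x_m]$, then its values and supergradients at the design points form a feasible point. At every feasible point the $g_i$ are non-increasing, and $\ell_j\le T_i(x_j)$ for all $i,j$.
\end{Fact}

\subsection{Proof of Theorem~\ref{trap}}

Put $\sigma_B:=1-Nc_B/\nu_B$. Since $\log(1/\alpha_B)=\log(n/\nu_B)+O(\log\log n)$, Fact~\ref{beta} gives
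\begin{equation}\label{sigma}
\sigma_B\sim\sqrt{2\log(n/\nu_B)/\nu_B}\qquad\mbox{if }\log n\ll\nu_B\le n^{0.9}.
\end{equation}
It also gives $d_0=O(\log n/n)$, and $c_B\ge\nu_B/(2N)$ if $\nu_B\gg\log n$. By Markov's inequality $c_B\le2\nu_B/N\le1/4$ for all $B$.

We first select a level $B$ and a pair $(j,k)\in\II_B$. In case (a) put
$$
\gamma_B:=\frac{|\phi''(x_0)|}{2\sigma_B}\Bigl(\frac{\nu_B}{Nf(x_0)}\Bigr)^2 .
$$
As $\nu_B$ runs from $n^{1/2}$ to $n^{0.9}$, (\ref{sigma}) shows that $\gamma_B$ runs from $o(1)$ to a value tending to infinity, with successive ratios $2^{5/2}+o(1)<5.8$. Choose $B$ with $\gamma_B\in[1,5.8]$, and the interval of this level whose range of ranks contains $NF(x_0)$. In case (b) choose $B$ with $\nu_B\asymp\eps_n^{-2}\log n$ and the first interval of this level, and read $f(x_0)$ as a right limit.

Write $J:=[x_j,x_k]$, $h:=x_k-x_j$, $\nu:=\nu_B$ and $\sigma:=\sigma_B$. In both cases
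$$
\sigma\asymp\eps_n,\qquad\sigma^2\asymp\frac{\log n}\nu,\qquad\log n\ll\nu\le n^{0.81},\qquad h=\frac{\nu\,(1+o_p(1))}{Nf(x_0)},
$$
and $x_0$ is within $o_p(h)$ of $J$. Below, `with high probability' means on $\{F\in\CC_n(\alpha)\}$ outside an event of probability $o(1)$. The upper bounds of level 0 imply that with high probability
\begin{equation}\label{Delta}
\Delta:=\max_{j\le i<k}(x_{i+1}-x_i)\ \le\ 2d_0/f(x_0)\ \le\ C\sigma^2h .
\end{equation}
Let $\lambda_s$ be the line with slope $s$ and $\int_Je^{\lambda_s}=c_B$, that is,
$$
\lambda_s(x):=\log c_B+sx-\Psi(s),\qquad\Psi(s):=\log\int_Je^{sx}dx ,
$$
and set $\delta:=\sigma/(100h)$. The first lemma provides two feasible tilts. The second will exclude the slopes between them.

\begin{Lemma}\label{two}
There is a random $s_0$ with $s_0h=o_p(1)$ such that, with high probability, the two functions $\psi_\pm:=\min(\phi,\lambda_{s_0\pm\delta})$ are admissible and equal $\lambda_{s_0\pm\delta}$ on $J$.
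\end{Lemma}

\begin{Lemma}\label{tangent}
Let $j<t<k$, and suppose that some interval of level $B^*$ lies to the right of $J$. Then every feasible point satisfies
$$
\ell_t\ \ge\ \lambda_{g_t}(x_t)-\Delta\bigl(|g_t|+e^{T_t(x_k)}/c_{B^*}\bigr).
$$
\end{Lemma}

To deduce the theorem, put $\xi:=\Psi'(s_0)$ and $\Gamma:=\delta^2h^2=10^{-4}\sigma^2$. Note that $\Psi'(s)$ and $\Psi''(s)$ are the mean and the variance of the density proportional to $e^{sx}$ on $J$. Hence $\xi$ is within $o_p(h)$ of the midpoint of $J$, and $\Psi''=(1+o_p(1))h^2/12$ on $[s_0-\delta,s_0+\delta]$. For $|b|\le\delta$ we get
$$
\lambda_{s_0+b}(x)-\lambda_{s_0}(x)=b\,(x-\xi)-(1+o_p(1))\,b^2h^2/24 .
$$
Consider the design points in the window $|x_t-\xi|\le\delta h^2/100$, and put $\Lambda_t:=\lambda_{s_0}(x_t)-0.03\,\Gamma$. With high probability, for all these $t$,
\begin{equation}\label{barrier}
\lambda_{s_0\pm\delta}(x_t)\le\Lambda_t,\qquad\mbox{and}\qquad\lambda_s(x_t)\ge\Lambda_t+0.01\,\Gamma\quad\mbox{if }|s-s_0|\le\delta/2 .
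\end{equation}

Suppose that a feasible point has $\ell_t\le\Lambda_t$ and $|g_t-s_0|\le\delta/2$. Then $|g_t|=o_p(1/h)$ and $T_t(x_k)\le\lambda_{s_0}(x_k)+\delta h=O_p(1)$, uniformly over such points and over $t$. A fixed fraction of the ranks lies to the right of $J$, so Lemma~\ref{tangent} applies with $\nu_{B^*}\asymp n^{0.9}$, and then $1/c_{B^*}=O(n^{0.1})=o_p(1/h)$. By (\ref{Delta}) we obtain $\ell_t\ge\lambda_{g_t}(x_t)-o_p(\Gamma)$, which contradicts (\ref{barrier}).

So with high probability the feasible points with $\ell_t\le\Lambda_t$ split into the closed sets $S_t^+$, where $g_t\ge s_0+\delta/2$, and $S_t^-$, where $g_t\le s_0-\delta/2$. Both are non-empty by Lemma~\ref{two}, Fact~\ref{wasb} and (\ref{barrier}). Let $v_t^\pm$ be the infimum of $\ell_t-\Lambda_t$ over $S_t^\pm$. These infima are finite, since $U_{t-1}\ge c_0$ and $V_t\ge c_0$ imply $e^{\ell_t}\ge c_0/(x_{t+1}-x_{t-1})$.

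It remains to show that they differ. Let $x_t<x_{t'}$ lie in the window. A point of $S^+_{t'}$ has $g_t\ge g_{t'}\ge s_0+\delta/2$ and $\ell_t\le T_{t'}(x_t)$. As $\Lambda_{t'}-\Lambda_t=s_0(x_{t'}-x_t)$, it satisfies
$$
\ell_t-\Lambda_t\ \le\ \ell_{t'}-\Lambda_{t'}-\tfrac\delta2(x_{t'}-x_t)
$$
and belongs to $S_t^+$. Thus $v_t^+\le v_{t'}^+-\frac\delta2(x_{t'}-x_t)$, and by symmetry $v_{t'}^-\le v_t^--\frac\delta2(x_{t'}-x_t)$. Adding these,
$$
(v_{t'}^+-v_{t'}^-)-(v_t^+-v_t^-)\ \ge\ \delta\,(x_{t'}-x_t).
$$
The right side is at least $\Gamma/150$ if $x_t$ is in the first third of the window and $x_{t'}$ is in the last third. Hence in one of these two thirds every design point has $|v^+-v^-|\ge\Gamma/300$, and so has a trap with this excess. By (\ref{Delta}) each third contains at least $c/\sigma$ design points. This proves the theorem. $\Box$
\medskip

\nin{\bf Proof of Lemma~\ref{two}:} We work on $[x_1,x_m]$ in the coordinate $y:=(x-x_j)/h$, so that $y\ge0$ in case (b). Define
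$$
P(y):=1+\gamma_B\Bigl(\tfrac1{12}-(y-\tfrac12)^2\Bigr)\ \mbox{ in case (a)},\qquad P(y):=\tfrac32-y\ \mbox{ in case (b)}.
$$
Then $\int_0^1P=1$. There is a line $A$ with $\phi=A+\sigma P+o_p(\sigma)$ uniformly for bounded $y$. In case (a) this is Taylor's formula at $x_0$, and $A$ has slope $s_0=O_p(1)$. In case (b) it holds with slope $s_0=\sigma/h$, because $\phi$ varies by only $O_p(h)=o_p(\sigma)$.

Now $\int_Je^{\lambda_s}=c_B=(1-\sigma+o_p(\sigma))F(J)$, and $f=f(x_0)(1+o_p(1))$ for bounded $y$. This determines the height of $\lambda_s$ and gives, uniformly for bounded $y$,
\begin{equation}\label{profile}
\phi-\lambda_{s_0\pm\delta}=\sigma\bigl(P_\pm+o_p(1)\bigr),\qquad P_\pm(y):=P(y)\mp(y-\tfrac12)/100 .
\end{equation}

The function $P$ is at most $3/2$. It is at least $1/30$ on $[0,1]$, and it is at most $-1/2$ at $y=2$ and, in case (a), at $y=-1$. Its integral over either half of $[0,1]$ is at most $5/8$. The integral of its positive part $P^+$ over either side of $[0,1]$ is at most $\frac23(\frac{13}{12})^{3/2}-\frac12<0.26$, the extreme case being $\gamma_B=1$. Moreover $|P_\pm-P|\le0.015$ on $[-1,2]$.

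By (\ref{profile}) and concavity it follows that with high probability $\psi_\pm=\lambda_{s_0\pm\delta}$ on $J$, that $\psi_\pm=\phi$ for $y\notin[-1,2]$, and that
\begin{equation}\label{loss}
0\le\phi-\psi_\pm\le2\sigma,\qquad\int_{x_1}^{x_m}(f-e^{\psi_\pm})\le2\sigma\nu/N .
\end{equation}
Since $F\in\CC_n(\alpha)$ and $\psi_\pm\le\phi$, all upper bounds hold. The lower bound holds for $J$ with equality. It remains to check the lower bounds for the intervals $J'\ne J$ whose ranks come within $2\nu$ of those of $J$. At a level $B'$ with size $\nu'=\rho\nu$ there are at most $C(1+1/\rho)$ of them. Let $B_0$ be a large constant.

First let $|B'-B|\le B_0$. This concerns a bounded number of intervals. In the coordinate $y$, each is within $o_p(1)$ of an interval $I\neq[0,1]$ of length $\rho$ in a dyadic system that contains $[0,1]$. The integral $\int_IP^+$ is at most $1.5\rho$ if $\rho\le1/4$. It is at most $0.625$, $0.26$ and $1.26$ if $\rho=1/2$, $1$ and $2$, respectively, and at most $1.52$ if $\rho\ge4$. So $\int_IP^+\le0.9\sqrt\rho$ in all cases, and $\int_IP_\pm^+\le0.93\sqrt\rho$. Since $NF(J')/\nu'=1+o_p(\sigma)$, (\ref{profile}) and (\ref{sigma}) give
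$$
\int_{J'}e^{\psi_\pm}\ \ge\ \frac\nu N\bigl(\rho-0.93\,\sigma\sqrt\rho+o_p(\sigma)\bigr),\qquad c_{B'}=\frac\nu N\bigl(\rho-\sigma\sqrt\rho+o(\sigma)\bigr),
$$
and the lower bound holds with high probability.

Next let $|B'-B|>B_0$, and put $\eps:=4\sigma\min(1,1/\rho)$. By (\ref{loss}), and since $c_{B'}\ge\nu'/(2N)$ for $\rho>1$, it suffices that $F(J')\ge c_{B'}e^\eps$. By Fact~\ref{beta}(iii) this fails with probability at most
$$
\alpha_{B'}^{0.95}\exp\bigl(C\,2^{-|B'-B|}\log n\bigr),\qquad\mbox{where }\ \alpha_{B'}\le\frac{C\nu'}{(B'+2)\,n}.
$$
Choose $B_0$ so that the exponential factor is at most $n^{0.01}$. Then each level below $B$ contributes at most $C(\nu/n)n^{0.06}\le Cn^{-0.13}$ to the failure probability, and each level with $\nu<\nu'\le n^{0.9}$ contributes at most $Cn^{-0.085}$. For $\nu'>n^{0.9}$ the exponential factor is bounded, and these levels together contribute $O((\log n)^{-0.95})$. The sum over the $O(\log n)$ levels tends to zero. $\Box$
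\medskip

\nin{\bf Proof of Lemma~\ref{tangent}:} We use Fact~\ref{wasb}, noting that $k\le m-1$. On $[x_i,x_{i+1}]$ we have $T_{i+1}\le T_t$ if $i<t$, and $T_{i+1}\le T_t+(g_t-g_k)\Delta$ if $t\le i<k$. Hence
$$
c_B\ \le\ \sum_{i=j}^{k-1}U_i\ \le\ e^{(g_t-g_k)\Delta}\int_Je^{T_t},
$$
which says that $\ell_t\ge\lambda_{g_t}(x_t)-(g_t-g_k)\Delta$. For $i\ge k$ we have $T_i\le T_k$ on $[x_i,\infty)$. If $g_k<0$, the constraint on the $V_i$ for the interval of level $B^*$ therefore gives $c_{B^*}\le\int_{x_k}^\infty e^{T_k}=e^{\ell_k}/|g_k|$. So in any case $-g_k\le e^{\ell_k}/c_{B^*}\le e^{T_t(x_k)}/c_{B^*}$. $\Box$

\subsection{Proof of Theorem~\ref{np}}

We reduce from 3-colorability of graphs, which is NP-complete (Garey, Johnson and Stockmeyer, 1976). The idea of expressing a coloring through disjunctive constraints on differences is from Dechter, Meiri and Pearl~(1991). Here the disjunction will come from log-concavity.

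Let the graph have $M$ edges and no isolated vertices, with $M$ large, and put $h:=1/(2M+1)$. Cut $[0,1]$ into cells $0,\ldots,2M$ of length $h$ with midpoints $p_i$. Let $\lambda_i(x):=\beta+p_i^2/2-p_ix$, with $\beta$ chosen so that $f_0:=\exp(\min_i\lambda_i)$ is a density on $[0,1]$. Then $f_0\asymp1$ and
\begin{equation}\label{lines}
\lambda_{i'}(x)-\lambda_i(x)=\tfrac12\bigl((x-p_{i'})^2-(x-p_i)^2\bigr).
\end{equation}
So $\lambda_i$ is the lowest line on cell $i$, by a margin of at least $h^2/4$ on the middle half of that cell.

Assign to the edge $e=\{v,w\}$, $e=1,\ldots,M$, the middle half $[a,b]$ of cell $2e-1$. We suppress the index $e$ where possible. Let $\xi$ be a multiple of $h^{10}$ within $h^{10}$ of the centroid of $f_0$ on $[a,b]$. Label the point $\xi$ with $v$ and the point $b$ with $w$. Put
$$
A:=\int_\xi^b(x-\xi)f_0\asymp h^2,\qquad Q:=\int_a^b(x-\xi)^2f_0\asymp h^3,\qquad\eps:=h^5,\qquad\delta:=\eps/A\asymp h^3.
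$$
For $|s|\le3\delta$, Taylor's formula shows that $f_s:=f_0e^{s(x-\xi)}$ satisfies
\begin{equation}\label{taylor}
\int_\xi^b(f_s-f_0)=As+o(\eps),\quad\int_a^\xi(f_s-f_0)=-As+o(\eps),\quad\int_a^b(f_s-f_0)=\tfrac12Qs^2+o(h^9),
\end{equation}
uniformly over the edges. Note that $Q\delta^2\asymp h^9$. With $Y(p):=\int_0^p(f-f_0)$ we impose
\begin{align}
&\int_\xi^{\xi+h^{10}}f\le(1+h^{10})\int_\xi^{\xi+h^{10}}f_0&&\mbox{for each edge,}\label{G1}\\
&\int_a^b(f-f_0)\ge0.45\,Q\delta^2&&\mbox{for each edge,}\label{G2}\\
&0\le Y(p)\le2\eps&&\mbox{for each labeled point $p$,}\label{G3}\\
&Y(p')-Y(p)=0&&\mbox{for successive points with the same label.}\label{G4}
\end{align}
These are bounds on the integrals of $f$ over $q$ intervals, where $4M\le q\le6M$. Missing bounds are set to 0 or 1. Round all bounds outward to multiples of $h^{21}$, with error at most $2h^{21}$. This takes polynomial time. It suffices to show that a 3-coloring implies (i), and that the failure of (ii) implies a 3-coloring.

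Suppose that $\chi$ is a proper coloring with values in $\{0,1,2\}$. By (\ref{taylor}), each edge has an $s$ with
$$
\int_\xi^b(f_s-f_0)=(\chi(w)-\chi(v))\,\eps,\qquad s/\delta=\chi(w)-\chi(v)+o(1).
$$
Add $s(x-\xi)=O(h^3)$ to the line $\lambda_{2e-1}$. For $e=0,\ldots,M$ add a constant $\tau_e\in[-h^2/10,h^2/10]$ to the line $\lambda_{2e}$. Let $\log f$ be the minimum of the new lines on $[0,1]$, and let $f=0$ elsewhere. Each line is still the lowest on the middle half of its cell. So $f=f_s$ on $[a,b]$, and (\ref{G1}) and (\ref{G2}) hold.

Remove the intervals $[a,b]$ from $[0,1]$, and let $H_e$ be the remaining component that contains cell $2e$. By (\ref{lines}) only the lines $2e-1,2e,2e+1$ can be lowest on $H_e$. Hence $\int_{H_e}(f-f_0)$ is a continuous function of $\tau_e$ that does not depend on the other shifts. At $\tau_e=h^2/10$ it is at least $ch^3-O(h^4)$, and at $\tau_e=-h^2/10$ it is at most $-ch^3+O(h^4)$. It can therefore be given any value of order $\eps$. Choose $\tau_0,\ldots,\tau_{M-1}$ in turn so that $Y(\xi)=\chi(v)\eps$ for each edge, and choose $\tau_M$ so that $Y(1)=0$. Then also $Y(b)=\chi(w)\eps$. So $f$ is a log-concave density that satisfies (\ref{G1})--(\ref{G4}).

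Conversely, suppose that (ii) fails. Since $q\ge1/h$, some log-concave $f$ satisfies (\ref{G1})--(\ref{G4}) up to errors $3h^{21}$. Fix an edge. By (\ref{G1}) there is $\xi'\in[\xi,\xi+h^{10}]$ with $f(\xi')\le(1+2h^{10})f_0(\xi')$. As $f/f_0$ is log-concave on $[a,b]$, there is $s\in[-\infty,\infty]$ with
$$
f(x)\le(1+2h^{10})f_0(x)\,e^{s(x-\xi')}\qquad\mbox{for }x\in[a,b]\setminus\{\xi'\}.
$$
Infinite $s$ covers the case where $f$ vanishes on one side of $\xi'$. There are three possibilities.
\begin{itemize}
\item If $|s|\le0.9\delta$, then (\ref{taylor}) gives $\int_a^b(f-f_0)\le0.405\,Q\delta^2+o(h^9)$, contradicting (\ref{G2}).
\item If $s<-0.9\delta$, we may replace $s$ by $-0.9\delta$ to the right of $\xi'$. The mass of $[\xi,\xi']$ is $O(h^{10})$ by (\ref{G1}), so $Y(b)-Y(\xi)\le-0.9\eps+o(\eps)$.
\item If $s>0.9\delta$, then likewise $\int_a^\xi(f-f_0)\le-0.9\eps+o(\eps)$, and (\ref{G2}) gives $Y(b)-Y(\xi)\ge0.9\eps-o(\eps)$.
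\end{itemize}
Give each vertex the value of $Y$ at the first point that carries its label. By (\ref{G4}), the values of $Y$ at points with the same label differ by $O(Mh^{21})=o(\eps)$. So adjacent vertices have values at least $0.8\eps$ apart. By (\ref{G3}) all values lie in $[-0.05\eps,2.05\eps]$. Cutting this range into three equal parts gives a proper 3-coloring. $\Box$

\subsection{Proof of Proposition~\ref{valid}}

The inequality $e^w\ge1+w$ gives $e^\psi\ge\hat f(1+\psi-\log\hat f)$, so (\ref{K}) implies admissibility.

Bounding $\phi$ by its tangent at $x$ and integrating over a half-line gives the well-known inequalities $-f/(1-F)\le\phi'\le f/F$, cf.\ D\"umbgen, Kolesnyk and Wilke~(2017). Hence $|\phi'|$ is at most the derivative of $\log(F/(1-F))$, and the oscillation of $\phi$ on $[X_{(r)},X_{(r')}]$ is at most $\omega(r,r')$.

Let $\bar\phi$ interpolate $\phi$ linearly between the order statistics. It is concave, and on the $i$th spacing $\phi-\omega(i,i+1)\le\bar\phi\le\phi$. At some point of the surrounding bin $f$ equals its average over that bin, and there $\phi-\log\hat f=\zeta(r,r')$. Therefore $w:=\bar\phi-\log\hat f$ satisfies $|w|\le R_i$ on the $i$th spacing, and there
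$$
\hat f\,(1+w)=e^{\bar\phi}\Bigl(1-\int_0^wte^{-t}dt\Bigr)\ \ge\ e^{\bar\phi}-\tfrac12R_i^2e^{R_i}f\ \ge\ (1-\theta_i)f .
$$
Also $e^{\bar\phi}\le f$. Integrating over $J$ shows that $\bar\phi\in\KK$ on the event that defines $\pi$. $\Box$

\subsection{Proof of Theorem~\ref{free}}

The first inequality holds because $\theta_i\ge0$. For the second we may assume that $K$ exceeds a large absolute constant. Call $\rho_i:=\min(i,n-i)$ the depth of the $i$th spacing, and put
$$
a_i:=56\max(\rho_i,K)^{-3/5},\qquad\mbox{so that }\ a_i\le\tfrac12\ \mbox{ and }\ \sum_ia_i^2\le CK^{-1/5}.
$$
The first lemma replaces the random $\theta_i$ by the constants $a_i$. The second shows that shrinking by these constants hardly changes the law of the spacings.

\begin{Lemma}\label{det}
With probability at least $1-CK^{-1/10}$, every rank interval $J$ of size at least $K$ satisfies $\sum_{i\in J}\theta_iD_i\le\sum_{i\in J}a_iD_i$.
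\end{Lemma}

\begin{Lemma}\label{tv}
If $S$ is a set of at most $3N/4$ indices, then the total variation distance between the laws of $(D_i)_{i\in S}$ and $((1-a_i)D_i)_{i\in S}$ is at most $C(\sum_ia_i^2)^{1/2}$.
\end{Lemma}

Since all sizes are at most $N/2$, we can write $\JJ=\JJ_1\cup\JJ_2$, where $\JJ_1$ uses only ranks up to $3N/4$ and $\JJ_2$ uses only ranks above $N/4$. For $p=1,2$ let $E_p$ be the event that $\sum_{i\in J}D_i\ge c_J$ for all $J\in\JJ_p$. Let $E_p'$ be the same event for the shrunken spacings $(1-a_i)D_i$. Then $E_p'\subset E_p$, so Lemma~\ref{tv} gives
$$
\Pr(E_p\setminus E_p')=\Pr(E_p)-\Pr(E_p')\le CK^{-1/10}.
$$
If $F\in\CC$, and if $E_1'$, $E_2'$ and the event of Lemma~\ref{det} occur, then so does the event that defines $\pi$. As $\{F\in\CC\}\subset E_1\cap E_2$, the theorem follows. $\Box$
\medskip

\nin{\bf Proof of Lemma~\ref{det}:} Put $\kappa:=K^{1/90}$, $D_0:=u_1$ and $D_n:=1-u_n$. We claim that the following hold with probability at least $1-CK^{-1/10}$:
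\begin{itemize}
\item[(A)] $\theta_i\le\rho_i^{-3/5}$ whenever $\rho_i\ge\kappa$;
\item[(B)] $K^{-1/9}\le ND_i\le\kappa$ whenever $0\le\rho_i\le8\kappa$;
\item[(C)] $N\sum_{1\le\rho_i\le K}\rho_i^{-3/5}D_i\le6K^{2/5}$, and both $N\sum_{K/2\le i\le K}D_i$ and $N\sum_{K/2\le i\le K}D_{n-i}$ are at least $K/4$.
\end{itemize}
For (A), consider a bin with ranks $r,r'$ and put $\rho:=\min(r,N-r')$. Its size is of order $\rho^{2/3}$, and its spacings have depths in $[\rho,C\rho]$. By Fact~\ref{beta}(i), outside an event of probability $C\exp(-c\rho^{1/25})$ we have
$$
|\zeta(r,r')|\le\rho^{-0.31},\qquad\min(u_r,1-u_{r'})\ge\frac\rho{2N},\qquad ND_i\le\rho^{0.1}\ \mbox{ for }r\le i<r'.
$$
Then $\omega(r,r')\le C\rho^{-1/3}$ and $\omega(i,i+1)\le4\rho^{-0.9}$, so $\theta_i\le C\rho^{-0.62}\le\rho_i^{-3/5}$ for large $\rho$. A union bound over the bins with $\rho\ge\kappa/C$ gives (A).

Statement (B) fails with probability at most $C\kappa(K^{-1/9}+e^{-\kappa/2})\le CK^{-1/10}$. Statement (C) follows from Chebyshev's inequality, because the $ND_i$ have mean 1, variance at most 1 and negative correlations.

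Assume (A)--(C). A spacing with $1\le\rho_i<\kappa$ lies in a bin that ends within $8\kappa$ ranks of the nearer extreme. So (B) gives $e^{|\zeta|}\le K^{1/9}$ and $e^\omega\le16\kappa^2K^{1/9}$ for this bin. Hence
$$
N\sum_{1\le\rho_i<\kappa}\theta_iD_i\ \le\ C\kappa^4K^{2/9}\log^2K\ \le\ K^{2/5}.
$$
Together with (A) and (C), this bounds $\sum_{1\le\rho_i<K/2}\theta_iD_i$ by $7K^{2/5}/N$.

Now let $J$ have size at least $K$. Its spacings with $\rho_i\ge K/2$ satisfy $\theta_i\le a_i/2$ by (A). If $J$ also contains a spacing with $\rho_i<K/2$, say with $i<K/2$, then it contains all spacings with $K/2\le i\le K$. In that case (C) gives $\frac12\sum_{i\in J}a_iD_i\ge7K^{2/5}/N$, which covers the spacings of depth less than $K/2$. $\Box$
\medskip

\nin{\bf Proof of Lemma~\ref{tv}:} Let $M:=|S|$ and $b_i:=-\log(1-a_i)\le2a_i$. All sums below are over $S$. The vector $(D_i)_{i\in S}$ has a density proportional to $(1-\sum z_i)_+^{n-M}$ on the positive orthant. Let $p_t$ be the density of $(e^{-tb_i}D_i)_{i\in S}$. Differentiating and changing variables gives, for every $t$,
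$$
\int\Bigl|\frac{\partial p_t}{\partial t}\Bigr|=\Ex\Bigl|\sum b_i-(n-M)\frac{\sum b_iD_i}{1-\sum D_i}\Bigr|=\Ex\Bigl|\sum b_i-W\sum b_iZ_i\Bigr|.
$$
Here we represented the spacings as independent standard exponential variables $Z_i$ divided by their total. Thus $W=(n-M)/G$, with $G\sim{\rm Gamma}(n-M+1)$ independent of $(Z_i)_{i\in S}$. Since $\Ex W=1$ and ${\rm Var}\,W=1/(n-M-1)$, the square of the last expectation is at most
$$
\Ex W^2\sum b_i^2+\frac{(\sum b_i)^2}{n-M-1}\ \le\ C\sum b_i^2,
$$
by the Cauchy-Schwarz inequality and $M\le3N/4$. Integrating over $t\in[0,1]$ proves the lemma. $\Box$

\subsection{Proof of Corollary~\ref{cor}}

The inequalities between the limits follow from Proposition~\ref{valid} and Fact~\ref{wasb}. Theorem~\ref{free} applies with $K=\nu_0\ge\log n$, and $t_n=O(\log\log n)$. So it suffices to show, for large $n$, that
$$
\Pr\{F\in\CC_n(\alpha)\}\ \ge\ 1-\alpha+c\,\alpha^2/t_n^2 .
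$$
Let $Y$ count the violated lower bounds of level 0. The probabilities of all possible violations sum to $\alpha$, and $\Pr\{Y\ge1\}\le\Ex Y-\Pr\{Y\ge2\}$. Hence $\Pr\{F\in\CC_n(\alpha)\}\ge1-\alpha+\Pr\{Y\ge2\}$.

Write the probabilities of the intervals of level 0 as $G_i/G$, where the $G_i$ are independent Gamma$(\nu_0)$ variables and $G\sim{\rm Gamma}(N)$. With $\eta:=N^{-1/3}$ we have $|G/N-1|\le\eta$ outside an event of probability $2\exp(-cN^{1/3})$. A change of variables shows that $\Pr\{G_1<\lambda x\}\ge\lambda^{\nu_0}\Pr\{G_1<x\}$ for $0<\lambda\le1$. As $\nu_0\eta\to0$, it follows that
$$
\Pr\{G_1<c_0N(1-\eta)\}\ \ge\ \Bigl(\frac{1-\eta}{1+\eta}\Bigr)^{\nu_0}\bigl(\alpha_0-2e^{-cN^{1/3}}\bigr)\ \ge\ \frac{\alpha_0}2
$$
for large $n$. Since $n_0\alpha_0=\alpha/(4t_n)$, we conclude that
$$
\Pr\{Y\ge2\}\ \ge\ \Pr\{{\rm Bin}(n_0,\alpha_0/2)\ge2\}-2e^{-cN^{1/3}}\ \ge\ c\,\alpha^2/t_n^2 .\qquad\Box
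$$

\subsection*{References}

\begin{description}
\item Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. {\sl Adv. Neural Inf. Process. Syst.} {\bf 28}.
\item Bickel, P.J. (1975). One-step Huber estimates in the linear model. {\sl J. Amer. Statist. Assoc.} {\bf 70}, 428--434.
\item Dechter, R., Meiri, I. and Pearl, J. (1991). Temporal constraint networks. {\sl Artificial Intelligence} {\bf 49}, 61--95.
\item Donoho, D.L. (1988). One-sided inference about functionals of a density. {\sl Ann. Statist.} {\bf 16}, 1390--1420.
\item D\"umbgen, L. (1998). New goodness-of-fit tests and their application to nonparametric confidence sets. {\sl Ann. Statist.} {\bf 26}, 288--314.
\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. {\sl Bernoulli} {\bf 9}, 423--449.
\item D\"umbgen, L., Kolesnyk, P. and Wilke, R.A. (2017). Bi-log-concave distribution functions. {\sl J. Statist. Plann. Inference} {\bf 184}, 1--17.
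\item Garey, M.R., Johnson, D.S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. {\sl Theoret. Comput. Sci.} {\bf 1}, 237--267.
\item Hengartner, N.W. and Stark, P.B. (1995). Finite-sample confidence envelopes for shape-restricted densities. {\sl Ann. Statist.} {\bf 23}, 525--550.
\item Li, H., Munk, A., Sieling, H. and Walther, G. (2020). The essential histogram. {\sl Biometrika} {\bf 107}, 347--364.
\item Lipp, T. and Boyd, S. (2016). Variations and extension of the convex-concave procedure. {\sl Optim. Eng.} {\bf 17}, 263--287.
\item Matsuda, T. and Wong, T.-K.L. (2026). Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939.
\item Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. {\sl Scand. J. Stat.} {\bf 40}, 752--769.
\item Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density. arXiv:2011.03668, revised version.
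\item Yuille, A.L. and Rangarajan, A. (2003). The concave-convex procedure. {\sl Neural Comput.} {\bf 15}, 915--936.
\end{description}

\end{document}
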